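\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{On the Algorithmic Power of Plastic Spiking Networks:\\
Linear Programming with Logarithmically Many\\ Graded Spikes per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chou, Chung and Lu (ITCS 2019) analyzed integrate-and-fire networks with fixed synapses as natural algorithms for $\ell_1$ minimization. Their guarantee needs a non-degenerate input, and its spike count is polynomial in $1/\epsilon$ and in a parameter that can be exponentially large. We show that a local rule of synaptic plasticity removes these obstacles and extends the algorithm to linear programming.

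Our network has one neuron per variable. Consider a linear program with $m$ equations whose dual has an optimal solution of norm at most $R$, and a feasible ball of radius $r$ centered at a point of norm at most $R$. Given $R$, the network reaches relative accuracy $\epsilon$ after $O(m\log((2+R/r)/\epsilon))$ spikes in total, regardless of the number of neurons. No non-degeneracy is needed. Consequently, $\ell_1$ minimization with $n$ variables and condition number $\kappa$ takes $O(m\log(n\kappa/\epsilon))$ spikes, and the spike count for any solvable integer instance of full row rank is polynomial in its bit length and in $\log(1/\epsilon)$. For $\epsilon\le 1/(64m)$, we prove a matching $\Omega(m\log(1/\epsilon))$ lower bound for finding a near-optimal dual solution. It applies to deterministic networks in which a neuron has no influence until it first reaches its threshold.

The model uses exact real arithmetic and graded spikes, each carrying three numbers, which are processed one at a time under a fixed priority among three types. In the dual space, the network is a bouncing point that learns and forgets its own metric.
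\end{abstract}

\section{Introduction}\label{sec:intro}

A natural algorithm is a biological dynamics that is judged as an algorithm: by the problems it solves and the resources it spends. For a spiking neural network (SNN), a basic resource is the number of spikes, since spikes are the messages that its neurons exchange.

Barrett, Den\`eve and Machens~\cite{BDM13} observed that the firing rates of certain SNNs are predicted by a quadratic program. Chou, Chung and Lu~\cite{CCL19} turned this observation into explicit convergence bounds. They also found a dual view, in which the network is a point bouncing inside a polytope, and used it to analyze $\ell_1$ minimization. Their bound falls short of polynomial time in two ways. It is polynomial in $1/\epsilon$, not in $\log(1/\epsilon)$. It also asks for a spiking strength that is polynomially small in a niceness parameter $\gamma(A)$. This parameter vanishes on degenerate inputs and, as they show, is exponentially small for random matrices with $n\ge m^{1+\Omega(1)}$ columns. They asked which problems SNNs can solve and how efficiently, and they left changing synapses outside their study.

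We answer these questions for linear programming by letting the synapses change. Our network starts with the connectivity of~\cite{CCL19}, up to a scalar. Whenever a neuron fires, each synapse is corrected by the product of the signals that its two endpoints have just received. With the right spiking rules, this network gains a digit of accuracy for every $O(m)$ spikes, where $m$ is the dimension of the dual space. Within a natural class of networks, this rate cannot be improved.

\subsection{Spiking Neural Networks with Plasticity}\label{sec:model}

There are $n$ neurons. Neuron $i$ has a potential $u_i$, a fixed threshold $c_i$ and an input current $I_i$. The synaptic weights form a symmetric matrix $C$. In the static model of~\cite{CCL19}, potentials rise at speed $I$, and a spike of neuron $j$ subtracts a fixed multiple of the $j$th column of $C$.

We give each neuron two more variables, a \emph{capacitance} $w_i\ge0$ and a \emph{charge} $y_i$. Between spikes the network \emph{drifts}:
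\begin{equation}\label{eq:drift}
\frac{d}{dt}u_i=I_i,\qquad \frac{d}{dt}y_i=w_iI_i .
\end{equation}
A spike of neuron $j$ has an amplitude $q\ge0$ and a capacitance change $d\in\R$. With $\beta=d/(1+dC_{jj})$, its effect on all $i,k$ is
\begin{align}
u_i&\leftarrow u_i-qC_{ij}, & y_i&\leftarrow y_i-qw_iC_{ij}+q\one_{i=j}, & w_j&\leftarrow w_j+d,\label{eq:impulse}\\
C_{ik}&\leftarrow C_{ik}-\beta\,C_{ij}C_{kj}, & I_i&\leftarrow I_i-\beta\,C_{ij}I_j .\label{eq:plasticity}
\end{align}
All right-hand sides use the values from before the spike.

These updates are local. The spike carries the three numbers $q,\beta,I_j$. Neuron $i$ receives the signal $C_{ij}$ through its synapse from $j$, and the synapse between $i$ and $k$ changes in proportion to the product of the signals received by $i$ and $k$. For $\beta>0$ this is an anti-Hebbian rule.

The charge of a neuron is the total amplitude of its own spikes plus what its capacitance has absorbed. The output at time $t$ is the \emph{rate}
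\[
x(t)=y(t)/t .
\]
If $d$ is always zero and $q$ is a constant, this is the static network, and $x(t)$ is its firing rate weighted by the spiking strength.

\paragraph{The spiking rules.} Neuron $j$ consults four functions of its own variables and its self-connection:
\[
s_j=c_j-u_j,\qquad \nu_j=\sqrt{C_{jj}},\qquad \sigma_j=w_j\nu_j^2,\qquad h_j=y_j-w_j\max(u_j-c_j,0).
\]
We call them its \emph{slack}, \emph{scale}, \emph{leverage} and \emph{reserve}. Fix $\tau=10^{-5}$ and $\sigma_0=10^{-9}$. There are three types of spikes, and all three are included in our spike counts.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Type & Enabled when & $q$ & $d$\\ \hline
1. Halving & $w_j>0$ and $h_j\le w_j\nu_j$ & $0$ & $-w_j/2$\\ \hline
2. Pruning & $0<\sigma_j<\sigma_0$ & $0$ & $-w_j$\\ \hline
3. Threshold & $u_j\ge c_j$ & $5\tau/\nu_j$ & $\tau/(\nu_j^2+s_j^2)$\\ \hline
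\end{tabular}
\end{center}

Spikes are instantaneous and are processed one at a time. The next spike belongs to the first type in the table that is enabled for some neuron. The choice among neurons within that type is arbitrary. The network drifts only while no spike is enabled.

\begin{definition}[plastic SNN]\label{def:snn}
Let $A\in\R^{m\times n}$ have nonzero columns, and let $b\in\R^m$, $c\in\R^n$ and $R>0$. The \emph{plastic SNN} for $(A,b,c,R)$ follows the rules above, with thresholds $c$ and initial state
\[
u=y=w=0,\qquad C=R^2A^\top A,\qquad I=R^2A^\top b .
\]
\end{definition}

\subsection{Our Results}

We consider the following linear program and its dual:
\begin{equation}\label{eq:lp}
\min\{c^\top x:\ Ax=b,\ x\ge0\},\qquad\qquad \max\{b^\top v:\ A^\top v\le c\}.
\end{equation}

\paragraph{The plastic SNN solves linear programs.}

\begin{theorem}[informal]\label{thm:upper-informal}
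Suppose the dual in~\eqref{eq:lp} has an optimal solution of norm at most $R$, and a feasible ball of radius $r$ whose center has norm at most $R$. Let $0<\epsilon\le1/2$. After $O(m\log((2+R/r)/\epsilon))$ spikes, and at all later times, the rate of the plastic SNN is an $\epsilon$-approximate primal solution and its time-averaged potential encodes an $\epsilon$-approximate dual solution.
\end{theorem}

Accuracy is defined in Definition~\ref{def:approx}, and the formal statement is Theorem~\ref{thm:upper}. The network is not told $\epsilon$ or $r$. It fires only $O(m\log t)$ times up to time $t\to\infty$, while its error decays like $(\log t)/t$. The bound does not involve $n$, so in a large network almost all neurons stay silent.

Section~\ref{sec:applications} derives two consequences.
\begin{itemize}
\item Every feasible $\ell_1$ minimization problem is solved with $O(m\log(n\kappa/\epsilon))$ spikes, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $A^\top A$. The niceness parameter disappears.
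\item Every solvable linear program of full row rank, with integer entries bounded by $U\ge2$, is solved to additive error $\epsilon$ with $O(m^2\log(mU)+m\log(1/\epsilon))$ spikes, after a small shift of the thresholds.
\end{itemize}

\paragraph{The spike count is optimal.} In both the static and the plastic network, a neuron affects nothing until its potential first reaches its threshold. We call a deterministic procedure with this property a \emph{threshold algorithm} (Definition~\ref{def:threshold}). It may use unlimited computation, memory and communication among the neurons that have already fired.

\begin{theorem}[informal]\label{thm:lower-informal}
Let $m\ge2$ and $0<\epsilon\le1/(64m)$. For every threshold algorithm there is an instance with $R/r=4\sqrt m$, and an order of simultaneous first spikes, for which $\Omega(m\log(1/\epsilon))$ distinct neurons fire before it finds an $\epsilon$-approximate dual solution.
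\end{theorem}

The formal statement is Theorem~\ref{thm:lower}. On these instances Theorem~\ref{thm:upper-informal} gives $O(m\log(1/\epsilon))$ spikes, so the two bounds match.

\begin{remark}[fixed spikes need $\Omega(1/\epsilon)$]
Take $A=b=c=1$, and any network whose output is $\alpha k(t)/t$, where $\alpha$ is fixed and $k(t)$ counts the spikes of one neuron. Suppose the output stays in $[1-\epsilon,1+\epsilon]$ from time $t_0$ on. Comparing its values just before and just after the next spike gives $(k(t_0)+1)/k(t_0)\le(1+\epsilon)/(1-\epsilon)$. Hence $k(t_0)\ge(1-\epsilon)/(2\epsilon)$. So no better analysis of the static model can give a logarithmic bound.
\end{remark}

\subsection{A Dual View of the Plastic Dynamics}

The dual view of~\cite{CCL19} writes $u=A^\top v$. The point $v$ moves in the direction $b$ and bounces off the walls $A_j^\top v=c_j$ of the dual polyhedron. This picture survives plasticity, with the Euclidean metric replaced by
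\begin{equation}\label{eq:H}
H=R^{-2}\,\Id+\sum_i w_iA_iA_i^\top .
\end{equation}
The point now moves in the direction $H^{-1}b$ and bounces off wall $j$ in the direction $-H^{-1}A_j$. No neuron stores $H$. The synapses hold it implicitly, as $C=A^\top H^{-1}A$.

Each bounce makes the metric stiffer across the wall that was hit, so later motion runs more nearly parallel to it. A bounce at the threshold multiplies $\det H$ by $1+\tau$. The ellipsoid method can only afford a factor $1+O(1/m)$ per step, and this difference is worth a factor $m$ in the spike count.

Such aggressive stiffening must sometimes be undone, because the point may leave a wall behind. The reserve tells a neuron when this has happened. As $v$ moves away from wall $j$, the capacitance of neuron $j$ drains its charge. Once the charge no longer justifies the capacitance, the neuron halves it. The main difficulty is that halving enlarges the scales of other neurons, which may then halve in turn. We control these cascades with a potential function that falls by an absolute constant at \emph{every} spike.

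\subsection{Related Work}

\paragraph{Optimization with spikes.} The closest work is~\cite{CCL19}, from which we take the initial connectivity and the dual view. Tang, Lin and Davies~\cite{TLD17} prove convergence in the limit for sparse coding. Mancoo, Keemink and Machens~\cite{MKM20} relate static networks to linear and quadratic programs, and Li and Pehlevan~\cite{LP20} relate them to minimax problems. More recently, Oh and Lee~\cite{OL26} bound the tracking error of leaky networks with contractive weights, and~\cite{MPC26} implements a primal-dual flow for quadratic programs with spikes, up to a representation error. We know of no earlier spiking network with a proved spike count that is polynomial in the bit length of a general linear program.

\paragraph{Plasticity.} Anti-Hebbian learning of lateral weights goes back at least to F\"oldi\'ak~\cite{Fol90}. Algebraically, rule~\eqref{eq:plasticity} is the recursive least squares update, which Sussillo and Abbott~\cite{SA09} use to train recurrent networks. In those works plasticity learns from a stream of examples. Here it acts during the solution of a single instance. Graded spikes exist in neuromorphic hardware~\cite{Orc21}, but we do not claim that our rules describe biological neurons or a particular chip.

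\paragraph{Cutting planes and interior points.} Several ingredients are classical. A threshold spike is a space dilation in the sense of Shor~\cite{Sho77}. The drift resembles affine scaling~\cite{Dik67} with lazy rank-one updates as in Karmarkar~\cite{Kar84}. Burrell and Todd~\cite{BT85} represent the ellipsoid method by weights on the constraints and extract dual variables from them. We take the log-determinant measure of progress and the removal of low-leverage constraints from Vaidya~\cite{Vai96}. Our bound on a run of halvings uses the contraction idea behind the Lewis weight iteration of Cohen and Peng~\cite{CP15}. The lower bound adapts the resisting oracle of Nemirovski and Yudin~\cite{NY83} to continuous motion.

Vaidya's method already needs only a near-linear number of cuts. Its arithmetic cost was reduced in~\cite{LSW15,JLSW20}, and a deterministic method with optimal oracle complexity and quadratic work per iteration appears in~\cite{Opt26}. We claim no improvement in sequential running time. These methods keep a center that is updated using all stored cuts, of which there are typically $\Omega(m)$. Done directly in a network, one such update takes a message from every stored cut. Our dynamics has no centering step. Apart from the drift, the point only moves along the wall normal of the single neuron that fired.

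\subsection{Future Works and Perspectives}\label{sec:future}

Our results concern an idealized model, and each idealization raises a question. First, the analysis assumes exact arithmetic. How many bits per spike and per synapse suffice, and can the spikes be binary? Second, the priority rule needs arbitration among simultaneous events. Does the bound survive delays or parallel firing? Third, our constants are chosen for a short proof and are far too large for practice. Finally, we treat linear objectives only. It is open whether a similar rule solves non-negative least squares, the other problem in~\cite{CCL19}, with the same spike count.

\section{Preliminaries}

\subsection{Notations}

We write $A_i$ for the $i$th column of $A$, $\|\cdot\|$ for the Euclidean norm, $\Id$ for the identity matrix, $\preceq$ for the semidefinite order, and $a_+=\max(a,0)$. Logarithms are natural unless a base is shown.

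A \emph{state} of a run is the configuration at any point before, between or after its spikes, including between two spikes fired at the same time. Primes mark values just after a spike. Neuron $i$ is \emph{active} if $w_i>0$.

\subsection{Optimization problems}

\begin{problem}[linear programming]\label{prob:lp}
The input is $(A,b,c)$ as in~\eqref{eq:lp}, where $b$ and the columns of $A$ are nonzero. Let $K=\{v:A^\top v\le c\}$. The instance is \emph{$(R,r)$-bounded} if the dual has an optimal solution $v^*$ with $\|v^*\|\le R$, and $K$ contains a ball of radius $r>0$ around a point $z_0$ with $\|z_0\|\le R$. We write $\OPT=b^\top v^*$ for the common optimal value of the two programs.
\end{problem}

\begin{definition}[$\epsilon$-approximate solutions]\label{def:approx}
For an $(R,r)$-bounded instance, $x\ge0$ is an \emph{$\epsilon$-approximate primal solution} if
\[
\|Ax-b\|\le\epsilon\|b\|\qquad\text{and}\qquad c^\top x\le\OPT+\epsilon R\|b\|.
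\]
A point $v\in K$ is an \emph{$\epsilon$-approximate dual solution} if $b^\top v\ge\OPT-\epsilon R\|b\|$.
\end{definition}

\subsection{Rank-one updates}\label{sec:rankone}

We use three standard facts. Let $H\succ0$, $\nu^2=a^\top H^{-1}a$ and $H'=H+d\,aa^\top$, where $1+d\nu^2>0$. Then
\[
H'^{-1}=H^{-1}-\frac{d}{1+d\nu^2}H^{-1}aa^\top H^{-1},\qquad \det H'=(1+d\nu^2)\det H,
\]
and $H'$ lies between $H$ and $(1+d\nu^2)H$ in the semidefinite order.

\section{A plastic SNN algorithm for linear programming}\label{sec:upper}

\subsection{Dual SNN}

Let $H$ be as in~\eqref{eq:H}. The \emph{dual SNN} $v\in\R^m$ starts at $0$ and drifts with velocity $H^{-1}b$. At a spike of neuron $j$ it jumps by $-qH^{-1}A_j$, where $H$ is taken before the spike.

\begin{lemma}[dual view]\label{lem:dual}
In every state, $w\ge0$ and
\begin{equation}\label{eq:dual}
u=A^\top v,\qquad C=A^\top H^{-1}A,\qquad I=A^\top H^{-1}b,\qquad R^{-2}v+Ay=tb .
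\end{equation}
Moreover, $\nu_i>0$, $\sigma_i<1$, $|C_{ij}|\le\nu_i\nu_j$, and
\begin{equation}\label{eq:trace}
\sum_i w_i\nu_i^2=m-R^{-2}\tr H^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The last claims follow from $w\ge0$ and $C=A^\top H^{-1}A$. Indeed, $H\succ w_iA_iA_i^\top$ gives $\sigma_i<1$, the bound on $C_{ij}$ is Cauchy--Schwarz, and~\eqref{eq:trace} is $\tr(H^{-1}H)=m$.

We prove~\eqref{eq:dual} by induction along the run. It holds initially. Split each spike into an \emph{impulse}, which changes $u,y,v$, followed by the change of $w_j,C,I$. During a drift ($q=0$) or an impulse ($\Delta t=0$), the matrix $H$ is fixed, and
\begin{equation}\label{eq:motion}
H\Delta v=b\,\Delta t-qA_j,\qquad \Delta u=A^\top\Delta v,\qquad \Delta y_i=w_i\Delta u_i+q\one_{i=j}.
\end{equation}
Hence $R^{-2}\Delta v+A\Delta y=H\Delta v+qA_j=b\,\Delta t$. The second part of the spike leaves $u,y,v$ fixed. Since $d\ge-w_j$, we have $w_j'\ge0$ and $1+dC_{jj}\ge1-\sigma_j>0$. Rule~\eqref{eq:plasticity} is then the inverse formula of Section~\ref{sec:rankone} for $H'=H+dA_jA_j^\top$.
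\end{proof}

Let $\bar v(t)=\frac1t\int_0^t v(t')\,dt'$, so that $A^\top\bar v(t)$ is the vector of time-averaged potentials. We can now state the main theorem.

\begin{theorem}\label{thm:upper}
Let $(A,b,c)$ be $(R,r)$-bounded, and define
\[
\cL(t)=1+\log\Bigl(1+\frac{4R}{r}\Bigr)+\log\Bigl(1+\frac{2R\|b\|t}{m}\Bigr).
\]
Every run of the plastic SNN for $(A,b,c,R)$ is defined for all $t\ge0$ and fires at most $10^{13}\,m\cL(t)$ spikes during $[0,t]$. For every $t>0$ we have $x(t)\ge0$, $\bar v(t)\in K$, and
\[
\|Ax(t)-b\|\le\frac{3\sqrt{m\cL(t)}}{Rt},\qquad
c^\top x(t)-\OPT\le\frac{m\cL(t)}{t},\qquad
\OPT-b^\top\bar v(t)\le\frac{m\cL(t)}{t}.
\]
In particular, for $0<\epsilon\le1/2$ there is a time $t_\epsilon$ such that $x(t)$ and $\bar v(t)$ are $\epsilon$-approximate solutions for all $t\ge t_\epsilon$, and only $O(m\log((2+R/r)/\epsilon))$ spikes are fired during $[0,t_\epsilon]$.
\end{theorem}

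\begin{remark}
The time $t_\epsilon$ is of order $1/\epsilon$, up to logarithms, because the input has constant strength. Multiplying the right-hand sides of~\eqref{eq:drift} by a gain $e^t$ replaces $t$ by $e^t-1$ in the theorem and in the definition of the outputs. The sequence of spikes is unchanged. The spike count is therefore the meaningful measure of cost.
\end{remark}

\subsection{Overview of the proof for Theorem~\ref{thm:upper}}

The proof has three steps. In Section~\ref{sec:reserve} we show that the reserve of a neuron never falls below $w_i\nu_i/4$, even inside a cascade. In particular, charges are non-negative.

In Section~\ref{sec:strict} we define an energy $E$ that bounds the error of the output. We show that $E$ minus a small multiple of $\log\det H$, with two correction terms, falls by a constant at every spike. The main correction term pays for halvings.

In Section~\ref{sec:convergence} we use the first step to show that $\log\det H$ is at most $O(m)$ times the logarithm of the energy and the elapsed time. Together, these facts bound both the energy and the number of spikes.

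Two quantities recur. The first is
\[
p_i=y_i+w_is_i,\qquad\text{for which}\qquad h_i=\min(y_i,p_i).
\]
By~\eqref{eq:motion}, \emph{$p_i$ changes only when neuron $i$ itself fires}. The second is the normalized slack $\theta=s_j/\nu_j$ of the firing neuron just before its spike.

At a threshold spike, $\theta\le0$ and $s_j'=(\theta+5\tau)\nu_j$. Put $\delta=d\nu_j^2=\tau/(1+\theta^2)$. Since $|\theta|/(1+\theta^2)\le1/2$, we have
\begin{equation}\label{eq:threshold}
\tau\Bigl(1-\frac{|\theta|}2\Bigr)\le\delta\le\tau,\qquad \delta|\theta|\le\frac\tau2,\qquad
\nu_j(p_j'-p_j)=5\tau+\delta(\theta+5\tau)\ge4\tau .
\end{equation}

\subsection{Reserves remain positive}\label{sec:reserve}

\begin{lemma}[reserves]\label{lem:reserve}
In every state,
\begin{enumerate}
\item[(a)] $h_i\ge\frac14w_i\nu_i$ for every neuron $i$, and
\item[(b)] $h_i\nu_i\ge\sigma_0/2$ for every active neuron $i$.
\end{enumerate}
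In particular, $y_i\ge0$ and $p_i\ge\frac14w_i\nu_i$ for all $i$.
\end{lemma}

\begin{proof}
We use induction along the run. We also show the stronger bound
\begin{equation}\label{eq:half}
h_i\ge\tfrac12w_i\nu_i\quad\text{for all }i
\end{equation}
in every state that does not directly follow a halving. All claims hold initially. An inactive neuron has $h_i=y_i$, and this value stays fixed until its next spike. So by induction, $h_i\ge w_i\nu_i$ holds for all $i$ whenever no halving is enabled.

\emph{Drift.} While the network drifts, every active neuron has $h_i>w_i\nu_i$ and $\sigma_i\ge\sigma_0$. By continuity, $h_i\ge w_i\nu_i$ at the end of the drift as well. This gives~\eqref{eq:half}, and it gives (b) because $h_i\nu_i\ge\sigma_i$.

\emph{Threshold spike of neuron $j$.} No halving or pruning is enabled beforehand. So $h_i\ge w_i\nu_i$ for all $i$, and $\sigma_i\ge\sigma_0$ for active $i$. The impulse changes $u_i$ by at most $q|C_{ij}|\le5\tau\nu_i$ in absolute value. For $i\ne j$, the value $p_i$ is unchanged, and hence
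\[
h_i'\ge h_i-5\tau w_i\nu_i\ge(1-5\tau)w_i\nu_i .
\]
For the firing neuron, $y_j'=y_j-5\tau w_j\nu_j+5\tau/\nu_j$. With~\eqref{eq:threshold}, this gives
\[
h_j'\ge(1-5\tau)w_j\nu_j+4\tau/\nu_j\ge(1-5\tau)w_j'\nu_j .
\]
Since $H\preceq H'\preceq(1+\tau)H$, we have $\nu_i/\sqrt{1+\tau}\le\nu_i'\le\nu_i$ for all $i$. Thus~\eqref{eq:half} holds. Also $h_i'\nu_i'\ge\sigma_i/2\ge\sigma_0/2$ for active $i\ne j$, and $h_j'\nu_j'\ge2\tau$. This proves (b).

\emph{Pruning.} A pruning or a halving fixes $u$ and $y$ and lowers one capacitance. So it decreases no $h_i$ and no $\nu_i$, and it preserves (b). Before a pruning, $h_i\ge w_i\nu_i$ for all $i$. Since $H'\succeq(1-\sigma_0)H$, we have $\nu_i'\le2\nu_i$, and~\eqref{eq:half} follows.

\emph{Halvings.} Consider a maximal run of consecutive halvings. Mark the values at its start with a superscript $0$. They satisfy~\eqref{eq:half}. As long as no neuron has halved more than twice in this run, $w\ge w^0/4$. The term $R^{-2}\Id$ then gives $H\succ H^0/4$, so $\nu_i<2\nu_i^0$ for all $i$. A neuron $j$ that has halved twice therefore satisfies
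\[
w_j\nu_j<\tfrac12w_j^0\nu_j^0\le h_j^0\le h_j ,
\]
and it cannot halve a third time. Hence $\nu_i<2\nu_i^0$ throughout the run, and $w_i\nu_i\le2w_i^0\nu_i^0\le4h_i^0\le4h_i$. This proves (a).
\end{proof}

\subsection{Strict improvement at every spike}\label{sec:strict}

For a reference point $z\in\R^m$, define the \emph{energy}
\[
E_z=\frac{\|v-z\|^2}{2R^2}+\sum_iy_i\,(c_i-A_i^\top z)+\frac12\sum_iw_is_i^2 .
\]
If $z\in K$, all its terms are non-negative by Lemma~\ref{lem:reserve}. We abbreviate $E=E_{v^*}$.

\begin{lemma}[dynamics of the energy]\label{lem:energy}
During a drift, $\frac{d}{dt}E_z=b^\top(v-z)$. A spike of neuron $j$ changes $E_z$ by
\[
\tfrac12q\,(s_j+s_j')+\tfrac12d\,(s_j')^2 .
\]
Moreover, in every state and for all $z,\tilde z$,
\begin{equation}\label{eq:reference}
E_z-E_{\tilde z}=\frac{\|z\|^2-\|\tilde z\|^2}{2R^2}+t\,b^\top(\tilde z-z).
\end{equation}
\end{lemma}

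\begin{proof}
View an impulse as a straight motion in which the amplitude grows from $0$ to $q$. A dot denotes the derivative along a drift or along such a motion, with $w$ fixed. Using $c_i-A_i^\top z=s_i+A_i^\top(v-z)$ and~\eqref{eq:motion}, we obtain
\[
\dot E_z=(v-z)^\top\bigl(R^{-2}\dot v+A\dot y\bigr)+\sum_is_i\,(\dot y_i-w_i\dot u_i)=(v-z)^\top b\;\dot t+s_j\,\dot q .
\]
This gives the drift formula. During an impulse, $s_j$ is an affine function of the amplitude, so integration gives $q(s_j+s_j')/2$. The subsequent change of $w_j$ adds $d(s_j')^2/2$. Finally, \eqref{eq:reference} follows by expanding the squares and using $R^{-2}v+Ay=tb$.
\end{proof}

Define the \emph{deficit} and the \emph{potential function} by
\[
U=\sum_i\nu_i\,(4w_i\nu_i-p_i)_+,\qquad
\Psi=E+\frac U8-\frac{\log\det(R^2H)}{512}+2\sigma_0\cdot\#\{i:w_i>0\}.
\]
The deficit depends only on $w$, $p$ and $\nu$. So it is constant during a drift, and a spike affects the terms of other neurons only through their scales. Each term is non-decreasing in $\nu_i$, and the term of an inactive neuron is zero.

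We always evaluate the change of $U$ at a spike in two steps. First we update $(w_j,p_j)$ with the old scales, and then we update the scales. The next lemma bounds the second step. Its constant is strictly below $4$, and this margin is what makes halvings profitable.

\begin{lemma}[spillover]\label{lem:spillover}
At a halving or pruning of neuron $j$, the update of the scales increases $U$ by at most $(4-\frac18)\,|d|\,\nu_j^2$.
\end{lemma}

\begin{proof}
Let $D_i=\nu_i'^2-\nu_i^2\ge0$. Lemma~\ref{lem:reserve}, applied after the spike, gives $p_i'\ge w_i'\nu_i'/4$. Also $\nu_i'-\nu_i\ge D_i/(2\nu_i')$. Hence the $i$th term of $U$ increases by at most
\[
\bigl(4w_i'D_i-p_i'(\nu_i'-\nu_i)\bigr)_+\le\bigl(4-\tfrac18\bigr)w_i'D_i .
\]
Since $H'\preceq H$, identity~\eqref{eq:trace} gives
\[
\sum_iw_i'\nu_i'^2\le\sum_iw_i\nu_i^2=\sum_iw_i'\nu_i^2+|d|\nu_j^2 .
\]
That is, $\sum_iw_i'D_i\le|d|\nu_j^2$.
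\end{proof}

\begin{lemma}[strict improvement]\label{lem:strict}
Every spike decreases $\Psi$ by at least $10^{-13}$. During a drift, $\frac{d}{dt}\Psi=b^\top v-\OPT\le0$.
\end{lemma}

\begin{proof}
During a drift only $E$ changes, and $v\in K$ because no threshold spike is enabled. So the second claim follows from Lemma~\ref{lem:energy}. Now let neuron $j$ fire, and write $\sigma=\sigma_j$ and $\theta=s_j/\nu_j$ for the values before the spike.

\medskip\noindent\textbf{Case (i): a threshold spike.} Here $\theta\le0$, so $(\theta+5\tau)^2\le\theta^2+25\tau^2$. By Lemma~\ref{lem:energy} and~\eqref{eq:threshold},
\[
\Delta E=5\tau\theta+\tfrac{25}2\tau^2+\tfrac12\delta(\theta+5\tau)^2\le-4\tau|\theta|+13\tau^2 .
\]
With the old scales, $4w_j\nu_j^2$ grows by $4\delta\le4\tau$, while $p_j\nu_j$ grows by at least $4\tau$. The scales then decrease. So $U$ does not increase. The log-determinant grows by
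\[
\log(1+\delta)\ge\frac\delta2\ge\frac\tau2-\frac{\tau|\theta|}4 ,
\]
and at most one neuron becomes active. The terms in $|\theta|$ have a non-positive sum, and therefore
\[
\Delta\Psi\le13\tau^2-\frac{\tau}{1024}+2\sigma_0<-6\cdot10^{-9}.
\]

\medskip\noindent\textbf{Case (ii): a pruning.} The energy does not increase, and the $j$th term of $U$ becomes zero. By Lemma~\ref{lem:spillover}, $\Delta U\le4\sigma$. The log-determinant falls by $-\log(1-\sigma)\le2\sigma$, and one neuron becomes inactive. Since $\sigma<\sigma_0$,
\[
\Delta\Psi\le\frac{\sigma_0}2+\frac{\sigma_0}{256}-2\sigma_0<-\sigma_0 .
\]

\medskip\noindent\textbf{Case (iii): a halving.} Here $\Delta E=-\sigma\theta^2/4$. The log-determinant falls by $-\log(1-\sigma/2)\le\sigma$, and the set of active neurons is unchanged. With the old scales, the $j$th term of $U$ changes
\[
\text{from}\quad\bigl(\sigma(4-\theta)-y_j\nu_j\bigr)_+\qquad\text{to}\qquad\bigl(\tfrac\sigma2(4-\theta)-y_j\nu_j\bigr)_+ .
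\]
By Lemma~\ref{lem:spillover}, updating the scales adds at most $\frac\sigma2(4-\frac18)$. The halving rule $h_j\le w_j\nu_j$ says that
\[
y_j\nu_j\le\sigma\bigl(1+(-\theta)_+\bigr).
\]

Suppose first that $|\theta|\le2$. Then $\frac12(4-\theta)\ge1+(-\theta)_+$, so both expressions inside the positive parts are non-negative. The $j$th term therefore falls by exactly $\frac\sigma2(4-\theta)$, and $\Delta U\le\frac\sigma2(\theta-\frac18)$. Using $-\theta^2/2+\theta/8\le1/128$, we get
\[
\Delta\Psi\le\frac\sigma2\Bigl(-\frac{\theta^2}2+\frac\theta8-\frac1{64}+\frac1{256}\Bigr)\le-\frac{\sigma}{512}.
\]

Suppose next that $|\theta|>2$. The $j$th term does not increase in the first step. This is clear if $\theta\le4$, and for $\theta>4$ the new term is zero because $y_j\ge0$. Hence $\Delta U\le2\sigma$, and
\[
\Delta\Psi\le-\sigma+\frac\sigma4+\frac\sigma{512}\le-\frac{\sigma}{512}.
\]

Finally, the halving rule and Lemma~\ref{lem:reserve}(b) give $\sigma\ge h_j\nu_j\ge\sigma_0/2$. So $\Delta\Psi\le-\sigma_0/1024<-10^{-13}$ in both subcases.
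\end{proof}

\subsection{The convergence of the plastic SNN}\label{sec:convergence}

It remains to show that the metric cannot become very stiff unless the energy or the time is very large.

\begin{lemma}[size of the metric]\label{lem:det}
In every state at time $t$,
\[
\log\det(R^2H)\le2E+1+2m\bigl(\cL(t)-1\bigr).
\]
\end{lemma}

\begin{proof}
The ball around $z_0$ lies in $K$, so $c_i-A_i^\top z_0\ge r\|A_i\|$ for all $i$. With~\eqref{eq:reference}, this gives
\[
r\sum_iy_i\|A_i\|\le E_{z_0}\le E+\tfrac12+2R\|b\|t .
\]
We have $H^{-1/2}\preceq R\,\Id$ and, by Cauchy--Schwarz, $A_i^\top H^{-1/2}A_i\le\nu_i\|A_i\|$. Lemma~\ref{lem:reserve} gives $w_i\nu_i\le4y_i$. Therefore
\[
\tr H^{1/2}=\tr\bigl(H^{-1/2}H\bigr)\le\frac mR+\sum_iw_i\nu_i\|A_i\|\le\frac mR+\frac4r\Bigl(E+\tfrac12+2R\|b\|t\Bigr).
\]
The AM--GM inequality for the eigenvalues of $RH^{1/2}$ now yields
\[
\det(R^2H)^{1/(2m)}\le1+\frac{4R}{r}\cdot\frac{E+\frac12+2R\|b\|t}{m}
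\le\Bigl(1+\frac{4R}r\Bigr)\Bigl(1+\frac{E+\frac12}m\Bigr)\Bigl(1+\frac{2R\|b\|t}m\Bigr).
\]
Take logarithms, and apply $\log(1+a)\le a$ to the middle factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a state at time $t$ that is reached after $N$ spikes. Let
\[
\Gamma=\int_0^t\bigl(\OPT-b^\top v(t')\bigr)\,dt'\ge0 .
\]
Initially $\Psi=\|v^*\|^2/(2R^2)\le1/2$. Lemmas~\ref{lem:strict} and~\ref{lem:det} give
\[
E+\Gamma+10^{-13}N\le\frac12+\frac{\log\det(R^2H)}{512}\le\frac{E}{256}+\frac{257}{512}+\frac{m(\cL(t)-1)}{256}.
\]
After moving $E/256$ to the left, we conclude that
\begin{equation}\label{eq:master}
E+\Gamma+10^{-13}N\le m\cL(t).
\end{equation}

\emph{Spikes.} Inequality~\eqref{eq:master} is the claimed bound on $N$. In particular, spikes cannot accumulate in finite time. Whenever no spike is enabled, the network drifts for a positive time, since the leverages are constant and the other two conditions fail strictly. So the run is defined for all $t$.

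\emph{Primal solution.} We have $x(t)\ge0$ by Lemma~\ref{lem:reserve}. From $\|v-v^*\|^2\le2R^2E$ we get
\[
\|v\|\le R\bigl(1+\sqrt{2m\cL(t)}\bigr)\le3R\sqrt{m\cL(t)}.
\]
The residual bound follows because $Ax(t)-b=-v/(R^2t)$. Substituting $Ay=tb-R^{-2}v$ in the definition of $E$ gives
\[
E=t\bigl(c^\top x(t)-\OPT\bigr)+\frac{\|v\|^2+\|v^*\|^2}{2R^2}+\frac12\sum_iw_is_i^2 .
\]
Hence $c^\top x(t)-\OPT\le E/t\le m\cL(t)/t$.

\emph{Dual solution.} The point $v$ lies in $K$ whenever time advances. So $\bar v(t)\in K$, and $\OPT-b^\top\bar v(t)=\Gamma/t\le m\cL(t)/t$.

\emph{Accuracy $\epsilon$.} Put $T=R\|b\|t/m$. Both solutions are $\epsilon$-approximate once $3\cL(t)/T\le\epsilon$, and this ratio decreases with $t$. Let $\ell=\log((2+R/r)/\epsilon)$. At $T=M\ell/\epsilon$ with $M\ge1$, we have $\cL(t)=O(\ell+\log M)$. So a large enough absolute constant $M$ defines a suitable $t_\epsilon$, and $\cL(t_\epsilon)=O(\ell)$.
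\end{proof}

\section{A plastic SNN algorithm for $\ell_1$ minimization and integer data}\label{sec:applications}

We first return to the main problem of~\cite{CCL19}, with their notion of approximation. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and the smallest nonzero eigenvalues of $A^\top A$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. In both corollaries, $b$ and the columns of $A$ are nonzero, and $0<\epsilon\le1/2$.

\begin{corollary}[$\ell_1$ minimization]\label{cor:l1}
Suppose $Ax=b$ is solvable, and let $\OPT^{\ell_1}$ be the least $\ell_1$ norm of a solution. Run the plastic SNN with matrix $[A,-A]$, input $b$, all thresholds equal to $1$, and $R=\sqrt{n/\lambda_{\min}}$. Let $\hat x(t)\in\R^n$ be the difference between the two halves of its rate vector. After $O(m\log(n\kappa/\epsilon))$ spikes, and at all later times,
\[
\|A\hat x(t)-b\|\le\epsilon\|b\|\qquad\text{and}\qquad\|\hat x(t)\|_1\le(1+\epsilon)\OPT^{\ell_1}.
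\]
\end{corollary}

\begin{proof}
Here $K=\{v:\|A^\top v\|_\infty\le1\}$ and $\OPT=\OPT^{\ell_1}$. Projecting a dual optimum onto the range of $A$ preserves feasibility and value. The projected point has norm at most $\|A^\top v\|/\sqrt{\lambda_{\min}}\le R$. The ball of radius $r=\lambda_{\max}^{-1/2}$ around $0$ lies in $K$, so $\OPT\ge r\|b\|$ and $R/r=\sqrt{n\kappa}$. Apply Theorem~\ref{thm:upper} with accuracy $\epsilon r/R$, and note that $\|\hat x\|_1\le\one^\top x$.
\end{proof}

A general dual polyhedron may have empty interior. Raising all thresholds slightly repairs this.

\begin{corollary}[integer data]\label{cor:integer}
Let $A,b,c$ have integer entries of absolute value at most $U\ge2$. Suppose $A$ has rank $m$ and~\eqref{eq:lp} has a finite optimal value $\OPT$. Put $D=m!\,(2U)^m$ and $\eta=\epsilon/(2mD)$. Run the plastic SNN for $(A,b,c+\eta\one,\sqrt m\,D)$. After $O(m^2\log(mU)+m\log(1/\epsilon))$ spikes, and at all later times,
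\[
x(t)\ge0,\qquad\|Ax(t)-b\|\le\epsilon,\qquad c^\top x(t)\le\OPT+\epsilon .
\]
\end{corollary}

\begin{proof}
The original and the shifted programs are both primal and dual feasible. Since $A$ has rank $m$, both have basic optimal solutions, whose entries are at most $D$ in absolute value by Cramer's rule. The shifted dual contains the ball of radius $r=\eta/(\sqrt m\,U)$ around a basic optimum of the original dual. So the shifted instance is $(R,r)$-bounded with $R=\sqrt m\,D$.

A basic optimum of the original primal has $\ell_1$ norm at most $mD$. Hence the shift raises the optimal value by at most $\eta mD=\epsilon/2$. Apply Theorem~\ref{thm:upper} with accuracy $\epsilon/(2R\|b\|)$, and use $c^\top x\le(c+\eta\one)^\top x$. The bound on the spike count follows from $\log D=O(m\log(mU))$.
\end{proof}

\section{A matching lower bound on the number of spikes}\label{sec:lower}

We now abstract the one feature of an SNN that the lower bound needs: a neuron is invisible until it reaches its threshold.

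\begin{definition}[threshold algorithm]\label{def:threshold}
A \emph{threshold algorithm} is deterministic and initially knows only $m,b,R,r$. In each round it names a continuous path $\gamma:[0,1]\to\R^m$, which may be constant and may start anywhere. Suppose that $A_j^\top\gamma\ge c_j$ holds somewhere on the path for a neuron $j$ that has not yet fired. Then the path is stopped at the first point where this holds for some such neuron. One of these neurons at or above its threshold at that point fires, chosen adversarially, and its data $(A_j,c_j)$ are revealed. If there is no such point, the algorithm is told so. After finitely many rounds it outputs a point of $\R^m$.
\end{definition}

The plastic SNN, run up to a fixed time with output $\bar v$, is a threshold algorithm when ties among threshold spikes favor neurons that have not fired before, and the remaining ties are broken by the order of first spikes. Indeed, such a new neuron has $w_j=y_j=0$, so it has no effect on $v$ or $H$. Each drift is a path, and the point reached by each jump is a constant path. Halvings and prunings do not move $v$, so every revealed neuron does fire.

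\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $0<\epsilon\le1/(64m)$. Consider a threshold algorithm that always outputs an $\epsilon$-approximate dual solution on $(\sqrt m,1/4)$-bounded instances with $\|b\|=1$. There is such an instance with $O(m\log(1/\epsilon))$ neurons, and a choice of the adversary, for which at least $\frac{m-1}2\log_8(1/\epsilon)$ distinct neurons fire.
\end{theorem}

\begin{proof}
Let $P=\lfloor\log_8(1/(\epsilon\sqrt m))\rfloor$. Since $\epsilon\sqrt m\le\sqrt\epsilon/8$, we have $P\ge\frac12\log_8(1/\epsilon)$.

\emph{The instances.} Take $b=(0,\dots,0,-1)$, so the dual minimizes $v_m$. Include the constraint $v_m\ge0$, and reveal it for free. For $1\le k<m$ and $0\le l<P$, choose signs $e_{k,l}\in\{\pm1\}$. Put $a_{k,l}=\sum_{i<l}e_{k,i}4^{-i-1}$ for $0\le l\le P$, and include the constraints
\begin{equation}\label{eq:wall}
v_m\ge\frac{8^{-l}}7-2^{-l}e_{k,l}\,(v_k-a_{k,l})\qquad(1\le k<m,\ 0\le l<P).
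\end{equation}

We have $|a_{k,l}|\le1/3$, and
\[
e_{k,l}(a_{k,P}-a_{k,l})\ge4^{-l}\bigl(\tfrac14-\tfrac1{12}\bigr)=\frac{4^{-l}}6 .
\]
So $v^*=(a_{1,P},\dots,a_{m-1,P},0)$ is feasible. It is therefore optimal, and $\|v^*\|\le\sqrt m$. On the ball of radius $1/4$ around $(0,\dots,0,1)$, the right-hand side of~\eqref{eq:wall} is at most $\frac17+\frac14+\frac13<\frac34\le v_m$. Thus every choice of signs gives a $(\sqrt m,1/4)$-bounded instance.

\emph{Envelopes.} The larger of the two possible right-hand sides of~\eqref{eq:wall} is
\[
V_{k,l}(v_k)=\frac{8^{-l}}7+2^{-l}|v_k-a_{k,l}|,
\]
which depends only on the signs $e_{k,i}$ with $i<l$. Since $|a_{k,l+1}-a_{k,l}|=4^{-l-1}$, the triangle inequality gives $V_{k,l+1}\le V_{k,l}$. So a point with $v_m>V_{k,l}(v_k)$ strictly satisfies every constraint $(k,l')$ with $l'\ge l$, whatever the remaining signs are.

\emph{The adversary.} For each $k$ the adversary keeps a counter $l_k$, initially $0$. The signs $e_{k,l}$ with $l<l_k$ are fixed, and exactly those constraints have been revealed. Given a path, the adversary finds its first point at which $v_m\le V_{k,l_k}(v_k)$ for some $k$ with $l_k<P$. If there is none, it reports that no neuron fires. Otherwise it chooses $e_{k,l_k}$ so that constraint $(k,l_k)$ is tight or violated at that point. It lets that neuron fire and increases $l_k$ by one.

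All earlier points of the path lie strictly above the current envelopes. So they strictly satisfy every unrevealed constraint, and the answers are consistent with every completion of the signs.

Suppose the algorithm outputs $v$ while some $l_k<P$. Its accuracy guarantee requires
\[
v_m\le\epsilon\sqrt m\le8^{-P}<\frac{8^{-l_k}}7\le V_{k,l_k}(v_k).
\]
Then one choice of $e_{k,l_k}$ makes $v$ infeasible, a contradiction. Hence all $(m-1)P$ neurons in~\eqref{eq:wall} fire.
\end{proof}

\end{document}
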